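# Learning the Map without Storing the Trips: Coresets for the (k,m)-Segment Mean of Size Independent of k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the $m$ roads behind a GPS signal can be learned in one pass, with memory independent of the number $k$ of trips made along them. The underlying problem is the *$(k,m)$-segment mean* of Feldman, Sung and Rus, who gave a coreset of size linear in $k$ and asked for one whose size is governed by $m$ instead.

We construct such a coreset. For every map of $m$ lines in $\mathbb R^d$, it estimates the cost of the best fit by $k$ trips, up to a factor $1+\varepsilon$ in the cost and in the number of trips. It consists of an ordinary coreset for unordered points and $(md/\varepsilon)^{O(1)}$ further numbers. It yields a streaming algorithm that serves all $k$ at once, and an approximation scheme whose running time is near-linear in the length of the signal for every $k$. We also obtain one-pass coresets of polylogarithmic size for switching regression and all other nonnegative linear losses in fixed dimension.

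The extra trips are necessary. With exactly $k$ trips, any finite approximation needs $\Omega(k)$ bits for two roads in the plane, and is W[1]-hard with respect to $m$.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** Coresets, Streaming, Signal Clustering, Map Generation, Switching Regression

## 1. INTRODUCTION

A phone that logs its owner's location records new trips every day, but few new roads. The log therefore has two very different measures of complexity:

1. The number $k$ of trips, which grows with the length $n$ of the signal.
2. The number $m$ of roads, which need not grow at all.

Feldman, Sung and Rus [15] captured both in the $(k,m)$-segment mean problem. They attacked it with a coreset of size $O(k/\varepsilon^2)$. For a daily routine $k$ is proportional to $n$, so this saves only a constant factor. They closed with the problem of finding a coreset whose size depends only on $m$.

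We consider two questions. (1) Can every candidate map be evaluated from a summary that does not grow with $k$? (2) Can a near-optimal map be found in near-linear time when $k$ is large? Both answers are yes if $(1+\varepsilon)k$ trips may be used. If the budget is exact, both are no, the second under a standard complexity assumption.

## 2. THE OPTIMIZATION PROBLEMS

### 2.1 Signal Clustering

We must choose $m$ roads, cut the signal into $k$ time intervals, and fit each interval by a constant-velocity motion along one of the roads. The goal is to minimize the sum of squared errors. The best cuts depend on the roads, and all parts of the signal compete for the same $k$ trips. Hence the cost of a map is not a sum over the samples.

### 2.2 Static Clustering

When $k=n$, each sample is charged its squared distance to the nearest road, and time plays no role. We call this the *static* problem. It is $m$-line clustering, or $m$-means if the roads are points. Any bound that is independent of $k$ must cover this case. We show that the general case needs little more.

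### 2.3 Potential Applications

**Map generation.** A device can discard its trace as it goes, and later compute a near-optimal map or evaluate one supplied by someone else.

**Compression.** Given the map, one more scan produces the table of trips.

**Activity recognition.** Recurring activities are often modeled by $m$ regression models with few switches between them [4]. Section 10 covers this setting.

## 3. RELATED WORK

### 3.1 Line Simplification

Without the restriction to $m$ roads, Bellman's dynamic program [3] is exact, and faster approximation schemes are known [18, 27]. Coresets were given in [15], by Rosman et al. [26], and for two-dimensional domains in [22]. All have size at least linear in $k$.

### 3.2 Signal Clustering

An $n^{O(m)}$-time approximation scheme for the $(k,m)$-segment mean is announced in [15], where it is combined with the coreset for constant $k$. When the roads are points, the problem is the $(k,h)$-segmentation of Gionis and Mannila [16], who gave constant-factor approximations. That case also falls under constrained $k$-means [10].

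Coresets for clustering segments, curves and time series [6, 21, 25] assume that the data is already divided into the objects to be clustered. For the static problem, Varadarajan and Xiao [29] give coresets of size $O(m^{f(m)}d\log^2 n/\varepsilon^2)$ for lines and $O(m^3d/\varepsilon^2)$ for points. We know of no earlier coreset for the $(k,m)$-segment mean of size sublinear in $k$.

## 4. CORESETS

Our construction splits the cost of a map into its static cost and an *excess*, which is caused by the shortage of trips.

**Cutting.** We cut the signal into $O(\varepsilon k)$ blocks, independently of the map. Each block is so simple that no map can use more than $J=O(m/\varepsilon^3)$ trips on it profitably.

**Pricing.** The excess of a single block may be arbitrarily large. But if trips can be bought at price $\lambda$, the excess plus the payment lies between $\lambda$ and $J\lambda$, for every block and every map.

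**Sampling.** A small uniform sample of blocks estimates these bounded quantities. By linear programming duality, the sampling error becomes an error in the number of trips only.

Sampling blocks and dividing a slightly larger budget among them is an idea of Blum and Hu [5]. They obtain additive error for one query and a bounded loss, whereas we need multiplicative error for all maps and unbounded losses. Learning dual prices from a sample appears in [9]. Other borrowed ideas are credited where they are used.

## 5. OUR RESULTS

For the time and streaming bounds, coordinates are integers of absolute value at most $\Delta$, and $n$ and $\Delta$ are known. We write "poly" for a fixed polynomial in $m$, $d$, $1/\varepsilon$ and $\log(n\Delta)$.

**A coreset independent of $k$.** It consists of a static coreset and $(md/\varepsilon)^{O(1)}$ words (Theorem 8.2). For maps of points, its total size is also independent of $n$.

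**Streaming.** One pass with $2^m\cdot\mathrm{poly}$ words suffices (Theorem 8.5).

**An approximation scheme.** In time $n\cdot\mathrm{poly}+2^{(md/\varepsilon)^{O(1)}}$ we find $m$ roads and $(1+\varepsilon)k$ trips that cost at most $1+\varepsilon$ times the $(k,m)$-segment mean (Theorem 9.1).

**Other recurring patterns.** For every nonnegative linear loss, with $m$ and the dimension fixed, one pass and polylogarithmic memory suffice (Theorem 10.1).

**Lower bounds.** The extra trips are needed for both the space and the time bounds, and the factor $2^m$ is needed for lines (Section 11).

**Note on choosing $k$ and $m$.** The streaming coreset is valid for all $k$ and for all maps of at most $m$ roads. Both parameters can thus be tuned after the signal is gone.

## 6. PROBLEM STATEMENT

A *signal* is a sequence $P=(p_1,\dots,p_n)$ in $\mathbb R^d$. A *$k$-segment* is a function $f$ that is affine on each of at most $k$ intervals partitioning $\{1,\dots,n\}$. Its pieces need not meet. Its cost is $\mathrm{cost}(P,f)=\sum_t\|p_t-f(t)\|^2$.

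**DEFINITION 6.1 (MAPS AND TRIPS).** *A* road *is a line or a point in $\mathbb R^d$. A* map *$M$ is a set of at most $m$ roads. A* trip *on $M$ is a time interval with an affine function whose image lies in one road of $M$. We write $\mathrm{cost}_k(P,M)$ for the least cost of a $k$-segment made of trips on $M$, and $\mathrm{opt}_k=\min_M\mathrm{cost}_k(P,M)$.*

In [15], a $(k,m)$-segment is a $k$-segment whose image consists of $m$ segments. We read this as containment, so a trip may use part of a road. Segments can be extended to lines, and lines can be trimmed to segments. Hence $\mathrm{opt}_k$ is the cost of the $(k,m)$-segment mean.

**DEFINITION 6.2 (STATIC CORESET).** *For a weighted set $X$, let $D(X,M)=\sum_{x\in X}w_x\,\mathrm{dist}^2(x,M)$. A* static $\gamma$-coreset *of $X$ is a positively weighted set $C$ with $|D(C,M)-D(X,M)|\le\gamma D(X,M)$ for all $M$.*

**DEFINITION 6.3 ($(k,m,\varepsilon)$-CORESET).** *Let $k^+=\lfloor(1+\varepsilon)k\rfloor$. A* $(k,m,\varepsilon)$-coreset *of $P$ is a data structure that returns, for every map $M$, a number $E(M)$ with*
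$$\mathrm{cost}_{k^+}(P,M)\le E(M)\le(1+\varepsilon)\,\mathrm{cost}_k(P,M).$$

Richer queries would rule out a small summary, even for $m=2$ and $n=k$. A query that lists its own trips can test whether $P$ equals a given binary string. A query of two bounded collinear segments can test whether the gap between them was visited. Both tests require $\Omega(k)$ bits.

Throughout, $0<\varepsilon\le1$, $\gamma=\varepsilon/20$ and $\kappa=(1+\gamma)/(1-\gamma)$, so that $\kappa^5\le1+\varepsilon$.

We describe a road by a point $a$ and a direction $e$ with $\|e\|\in\{0,1\}$. Its squared distance from $x$ is $\|x-a\|^2-\langle x-a,e\rangle^2$, a polynomial of degree 4 in $(a,e)$. We use the real RAM with roots of polynomials, and a *word* holds one number.

## 7. CELLS AND ATOMS

We first simplify the signal, using a version of the balanced partition of [26].

Let $\mathrm{res}(I)$ be the least cost of one affine function on the interval $I$. It is at least the sum of $\mathrm{res}$ over any disjoint subintervals of $I$. For $\theta\ge0$, cut the signal greedily from the left into maximal intervals with $\mathrm{res}\le\theta$. We call these *cells* and denote their number by $\nu(\theta)$. The union of two consecutive cells has $\mathrm{res}>\theta$.

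Let $g$ be the signal that equals the least-squares affine fit on each cell, and let $R=\mathrm{cost}(P,g)$. A cell of $g$ takes $O(d)$ words.

**LEMMA 7.1.** *Let $\theta$ be the largest power of two with $\nu(\theta)\ge10k/\gamma^2$, or $0$ if there is none. Then $\nu(\theta)<40k/\gamma^2$, and every $2k$-segment $f$ satisfies*
$$\kappa^{-1}\mathrm{cost}(P,f)\le R+\mathrm{cost}(g,f)\le\kappa\,\mathrm{cost}(P,f).$$

PROOF. If $\theta=0$, then $g=P$. Also $\nu(0)<10k/\gamma^2$, because all sufficiently small thresholds give the same cells.

Let $\theta>0$. A $2\theta$-cell contains at most three whole $\theta$-cells, since four would form two disjoint intervals with $\mathrm{res}>\theta$. Fewer than $\nu(2\theta)$ of the $\theta$-cells cross a boundary between $2\theta$-cells. Hence $\nu(\theta)\le4\nu(2\theta)<40k/\gamma^2$.

Put $X=\mathrm{cost}(P,f)$ and $Y=R+\mathrm{cost}(g,f)$. Group the cells into consecutive pairs. The function $f$ is affine on all but at most $2k$ pairs, so
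$$X\ge(\lfloor\nu(\theta)/2\rfloor-2k)\,\theta\ge2k\theta/\gamma^2.$$
We have $X-Y=2\sum_t\langle p_t-g(t),\,g(t)-f(t)\rangle$. A cell on which $f$ is affine contributes zero, by the normal equations. At most $2k$ cells remain, so Cauchy–Schwarz gives
$$|X-Y|\le2\sqrt{2k\theta\,Y}\le2\gamma\sqrt{XY}\le\gamma(X+Y).\qquad\square$$

Next we restrict the times at which trips may start. Put
$$\tau=\gamma/(68m^4),\qquad u=\lceil136m/(\gamma\tau^3)\rceil.$$
Split a cell of length $L>u$ into $u$ intervals of length at most $2L/u$. Split every other cell into single samples. We call these parts *atoms*. A trip is *aligned* if its interval is a union of atoms.

**LEMMA 7.2.** *Let $M$ be a map.*

*(a) On one cell, the nearest-point projection of $g$ onto $M$ can be realized by at most $2m-1$ trips.*

*(b) On any run of consecutive cells, a fit of $g$ by $j$ trips on $M$ can be replaced by at most $j$ aligned trips on $M$, at $1+\gamma$ times the cost or less.*

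PROOF. (a) The projection of an affine function onto a road is affine, and its squared distance to the road is quadratic in $t$. The lower envelope of $m$ quadratics has at most $2m-1$ pieces.

(b) We need one inequality. Let $\varphi$ be affine, and let $T$ consist of $r\ge2$ times in a cell of length $L$. Then for every $t$ in the cell,
$$\|\varphi(t)\|^2\le\frac{17L^2}{r^3}\sum_{t'\in T}\|\varphi(t')\|^2.\tag{1}$$
To see this, let $\bar t$ be the mean of $T$ and let $V=\sum_{t'\in T}(t'-\bar t)^2$. Then $V\ge r(r^2-1)/12\ge r^3/16$. The sum in (1) equals $r\|\varphi(\bar t)\|^2+V\|\varphi'\|^2$. Cauchy–Schwarz gives (1) with the factor $1/r+L^2/V\le17L^2/r^3$.

We treat each cell of length $L>u$ separately; the others need no change. Note that $L/m\ge\tau L\ge2$. Call a trip *inner* if it meets the cell and is neither the first nor the last to do so.

If there are more than $2m-1$ inner trips, replace them using (a). This raises neither the cost nor the number of trips. The cell now has at most $2m$ breakpoints in its interior. Let $X$ be the current cost on the cell.

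Some road is nearest to $g(t)$ at $L/m$ or more times in the cell. Let $f^*$ be the projection of $g$ onto this road. By (1), $\|f^*-g\|^2\le17m^3X/L$ throughout the cell. Give the function $f^*$ to every inner trip shorter than $\tau L$. This adds at most $2m\tau L\cdot17m^3X/L=\gamma X/2$.

Now the function $f$ of each trip satisfies
$$\|f-g\|^2\le17X/(\tau^3L)\tag{2}$$
throughout the cell, again by (1). The only possible exceptions are a first or last trip with fewer than $\tau L$ samples in the cell.

Move each breakpoint in the left half of the cell leftward to the nearest atom boundary, and move the others rightward. This preserves their order, and the exceptional trips gain no samples. At most $4mL/u$ samples change trips. By (2), they add at most $68mX/(u\tau^3)\le\gamma X/2$. $\square$

## 8. CORESET

### 8.1 Sampling the Excess

We state the main lemma abstractly, since we use it twice.

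There are $N$ *blocks*. Each has at most $U$ *plans*, where $U\ge2$. A plan $\pi$ has a length $|\pi|\in\{1,\dots,J\}$ and a cost $c_\pi(q)$, which is a polynomial of degree at most 4 in a query $q\in\mathbb R^v$. Every block has a plan of length 1.

Suppressing $q$, let $c_B(j)$ be the least cost of a plan of length at most $j$ for block $B$. The *excess* is
$$h_B(j)=c_B(j)-c_B(J)\ge0.$$
Draw blocks $B_1,\dots,B_s$ independently and uniformly. For $K\ge N$ define
$$H(K)=\min\Big\{\sum_Bh_B(j_B):\ \sum_Bj_B\le K\Big\},$$
$$\hat H(K)=\min\Big\{\frac Ns\sum_{i}h_{B_i}(j_i):\ \frac Ns\sum_{i}j_i\le K\Big\},$$
where all $j_B$ and $j_i$ lie in $\{1,\dots,J\}$. Let $H^*$ and $\hat H^*$ be the linear relaxations, in which each block chooses a distribution over $j$.

**LEMMA 8.1.** *Let $s\ge cJ^2(v\log U+\log(1/\delta))$ for a sufficiently large constant $c$. With probability at least $1-\delta$, for all $q$ and all $K\ge N$,*
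$$H(K+3N+J)\le H^*(K+3N)\le\hat H(K+2N)\le H(K).$$

PROOF. For a price $\lambda>0$, let
$$\psi_B=\min_j\big(h_B(j)+\lambda j\big)=\min_\pi\big(c_\pi+\lambda|\pi|\big)-\min_\pi c_\pi .$$
Since $h_B\ge0$ and $h_B(J)=0$, we have $\lambda\le\psi_B\le J\lambda$.

Consider the ranges $\{B:\psi_B>\lambda y\}$, indexed by $(q,\lambda,y)\in\mathbb R^{v+2}$. Membership of a block is a Boolean combination of at most $U^2$ polynomial inequalities of degree at most 4. By Warren's bound on sign patterns, such ranges have VC-dimension $O(v\log U)$ [17].

In VC-dimension $V$, a uniform sample of size $O(J^2(V+\log(1/\delta)))$ estimates the density of every range to within $1/J$, with probability $1-\delta$ [24]. Suppose that this happens. Integrating over $y\in[0,J]$ gives
$$\Big|\sum_B\psi_B-\frac Ns\sum_i\psi_{B_i}\Big|\le\lambda N\quad\text{for all }q\text{ and }\lambda.\tag{3}$$

By linear programming duality, $H^*(K)=\sup_{\lambda>0}\big(\sum_B\psi_B-\lambda K\big)$. The same holds for $\hat H^*$ with the sampled sum. So (3) implies, for all $K\ge N$,
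$$\hat H^*(K+N)\le H^*(K),\qquad H^*(K+N)\le\hat H^*(K).\tag{4}$$

Each relaxation has one constraint per block and one budget constraint. A basic optimal solution therefore splits at most one block. Give that block $j=J$, where its excess is zero. Since $NJ/s\le N$, we get
$$H(K+J)\le H^*(K),\qquad\hat H(K+N)\le\hat H^*(K).\tag{5}$$

By (4) and (5),
$$\hat H(K+2N)\le\hat H^*(K+N)\le H^*(K)\le H(K),$$
$$\hat H(K+2N)\ge\hat H^*(K+2N)\ge H^*(K+3N)\ge H(K+3N+J).\qquad\square$$

### 8.2 The Construction

---

**Algorithm 1:** CORESET$(P,k,m,\varepsilon,\delta)$

**Input:** A signal $P$, integers $k,m\ge1$, and $\varepsilon,\delta\in(0,1]$.

**Output:** A $(k,m,\varepsilon)$-coreset of $P$, with probability at least $1-\delta$.

1. Set $b\leftarrow\lceil40/\gamma^3\rceil$ and $J\leftarrow2mb$.
2. Compute the cells of Lemma 7.1, together with $g$ and $R$.
3. If $k<J/\gamma$, return $R$ and all cells of $g$.
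4. Group the cells into $N$ blocks of $b$ consecutive cells. The last may be shorter.
5. Draw $s$ independent uniform blocks, with $s$ as in Lemma 8.1 for $v=2md$ and $U=(ubm+1)^J$.
6. Compute a static $\gamma$-coreset $C$ of $\{g(1),\dots,g(n)\}$.
7. Return $R$, $N$, $C$ and the cells of the sampled blocks.

---

**THEOREM 8.2.** *For every signal $P$ in $\mathbb R^d$, Algorithm 1 returns a $(k,m,\varepsilon)$-coreset with probability at least $1-\delta$. Apart from $C$, it occupies*
$$O\big(m^4d^2\varepsilon^{-12}\log(2m/(\varepsilon\delta))\big)$$
*words. A query takes time $O(md|C|)+(md\log(2/\delta)/\varepsilon)^{O(1)}$.*

PROOF. The sample takes $O(sbd)$ words. Since $b=O(\varepsilon^{-3})$ and $\log U=O(J\log(2m/\varepsilon))$, this is within the stated bound.

If $k<J/\gamma$, only $O(m/\varepsilon^6)$ cells are stored. Let $X$ be the least cost of fitting $g$ by at most $k$ aligned trips on $M$, and return $\kappa(R+X)$. By Lemmas 7.1 and 7.2, this lies between $\mathrm{cost}_k(P,M)$ and $\kappa^3\mathrm{cost}_k(P,M)$.

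Now let $k\ge J/\gamma$. Lemma 7.1 gives $N\le\gamma k+1$, so
$$k+4N+J\le k^+\le2k.\tag{6}$$

A plan for a block is a partition into at most $J$ aligned intervals, each labeled by the index of a road. There are at most $U$ plans. The cost of a plan is that of the best trips on these intervals and roads, measured against $g$.

On an interval $I$, the best trip on a given road is the projection onto it of the least-squares affine fit of $g$ on $I$. This follows from the Pythagorean theorem. Hence plan costs are polynomials of degree at most 4 in the $2md$ parameters of $M$, and Lemma 8.1 applies. Assume its conclusion, and return
$$E(M)=\kappa^2\big(R+D(C,M)+\hat H(k+3N)\big).\tag{7}$$
The values $c_B(j)$ and then $\hat H$ are computed by dynamic programming.

Fix $M$. Let $D=\sum_t\mathrm{dist}^2(g(t),M)$ and $Z=\sum_Bc_B(J)$. By Lemma 7.2(a), $J$ trips attain the static cost of a block. By Lemma 7.2(b), $D\le Z\le(1+\gamma)D$. Therefore
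$$\kappa^{-1}Z\le D(C,M)\le\kappa Z.\tag{8}$$

*Upper bound.* Take an optimal fit of $g$ by $k$ trips on $M$ and cut it at the block boundaries. This leaves at most $k+N$ trips. In any block with more than $J$ trips, use the nearest-point projection instead. Aligning the trips in each block shows that
$$Z+H(k+N)\le\kappa\,\mathrm{cost}_k(g,M).$$
Lemma 8.1 gives $\hat H(k+3N)\le H(k+N)$. With (8) and Lemma 7.1,
$$E(M)\le\kappa^4\big(R+\mathrm{cost}_k(g,M)\big)\le\kappa^5\,\mathrm{cost}_k(P,M).$$

*Lower bound.* Concatenating plans and using (6) gives
$$Z+H(k+4N+J)\ge\mathrm{cost}_{k^+}(g,M).$$
Lemma 8.1 gives $\hat H(k+3N)\ge H(k+4N+J)$. With (8) and Lemma 7.1,
$$E(M)\ge\kappa\big(R+\mathrm{cost}_{k^+}(g,M)\big)\ge\mathrm{cost}_{k^+}(P,M).\qquad\square$$

The proof needs $C$ to be accurate only for the maps that are queried. For maps of points we may take $|C|=O(m^3d/\varepsilon^2)$ [29, Theorem 10]. For constant $\delta$, the whole coreset then has $(md/\varepsilon)^{O(1)}$ words.

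### 8.3 Streaming

It remains to maintain $C$. The methods of this subsection are known [1, 20, 28, 29]. We give the details in order to obtain the factor $2^m$.

The *sensitivity* of one function in a finite family of nonnegative functions is its largest share of their sum, over all queries. We use the following theorem [13, 14]. Suppose that we have upper bounds on the sensitivities, with total $S\ge2$. Suppose also that the ranges $\{f:w_ff(q)\ge y\}$ have VC-dimension at most $V$ for all positive weights $w_f$. Draw
$$O\big(S\gamma^{-2}(V\log S+\log(1/\delta))\big)$$
functions in proportion to the bounds, and weight them inversely. With probability $1-\delta$, the sum is preserved within $1\pm\gamma$ for all queries.

**LEMMA 8.3.** *Suppose that sensitivity bounds with total at most $S$ can be computed for every unweighted multiset of at most $n$ functions. Then such a weighted sample can be maintained in one pass, storing $S\cdot(V\log(nS/\delta)/\gamma)^{O(1)}$ functions.*

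PROOF. Use a merge-and-reduce tree [20] of depth $O(\log n)$, with accuracy $\gamma/O(\log n)$ in each reduction. Clip the sensitivity bounds to $[1/n,1]$. A reduction then multiplies each weight by a factor in $[1/n,n^2]$. So the weights fall into $O(\log^2n)$ classes, within which they differ by a factor of at most 2. Computing bounds in each class and doubling them gives valid bounds with total $O(S\log^2n)$. $\square$

**LEMMA 8.4.** *For the functions $\mathrm{dist}^2(x,M)$ of a multiset $X$ of at most $n$ points, sensitivity bounds with total $2^m\cdot\mathrm{poly}$ can be computed, with high probability, in time $|X|\cdot\mathrm{poly}$.*

PROOF. First let $Y$ be a multiset on a line. If it occupies one location, let $Q_m(Y)$ be one of its points. Otherwise let $Q_1(Y)$ be its two extreme points. For $m>1$, split $Y$ at the midpoint of its extremes into $Y^-$ and $Y^+$, and let
$$Q_m(Y)=Q_{m-1}(Y^-)\cup Q_{m-1}(Y^+).$$
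This set has at most $2^m$ points and includes both extremes.

We claim that if $Q_m(Y)$ is within distance $\rho$ of $m$ roads, then $Y$ is within $3\rho$ of them. For $m=1$ this is convexity. For $m>1$, take a road within $\rho$ of the extreme point $y^+\in Y^+$.

- Suppose that this road is also within $\rho$ of some $y\in Y^-$. Every point of $Y$ equals $(1-t)y+ty^+$ with $|t|\le1$, so it is within $3\rho$ of the road.
- Otherwise the other $m-1$ roads serve $Q_{m-1}(Y^-)$, and induction covers $Y^-$.

The argument for $Y^+$ is symmetric.

Now remove layers $Q_m$ from $Y$ until nothing remains. If $y$ lies in layer $i$, each of the first $i$ layers has a point at distance at least $\mathrm{dist}(y,M)/3$ from $M$. Hence $\mathrm{dist}^2(y,M)\le9D(Y,M)/i$.

For general $X$, the algorithm of [12] finds $(m\log n)^{O(1)}$ lines whose static cost $A$ is at most $\alpha=O(1)$ times the optimum for $m$ lines. It takes time $|X|\cdot\mathrm{poly}$ and succeeds with probability $1/2$, which we amplify by repetition.

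Let $x'$ be the projection of $x$ onto these lines, and let $i(x)$ be the layer of $x'$ on its line. The projected set $X'$ satisfies $D(X',M)\le2(1+\alpha)D(X,M)$. Also $\mathrm{dist}^2(x,M)\le2\|x-x'\|^2+2\,\mathrm{dist}^2(x',M)$. So the sensitivity of $x$ is at most
$$2\alpha\|x-x'\|^2/A+36(1+\alpha)/i(x),$$
where the first term is dropped if $A=0$. These bounds sum to $2^m(m\log n)^{O(1)}$. With a search tree on each line, a layer $Q$ is extracted in time $O(m|Q|\log n)$. $\square$

**THEOREM 8.5.** *One pass, with $2^m\cdot\mathrm{poly}$ words and total time $n\cdot\mathrm{poly}$, produces a structure that with probability at least $0.9$ is a $(k,m,\varepsilon)$-coreset for all $k$ simultaneously.*

PROOF. If $\mathrm{res}(I)>0$, some three consecutive samples of $I$ have a nonzero integer second difference. This implies $\mathrm{res}(I)\ge1/6$. Also $\mathrm{res}(I)\le nd\Delta^2$. So $O(\log(nd\Delta))$ powers of two produce every partition that Lemma 7.1 can select.

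For each of these thresholds we maintain:

- the moments of the open cell, and the cells of the open block;
- $R$, the number of cells, and the first $\lceil40J/\gamma^3\rceil$ cells;
- $s$ independent reservoir samples, each holding one block;
- a static coreset, which receives the points $g(t)$ of a cell when the cell closes.

The last item uses Lemmas 8.3 and 8.4, with $V=O(md\log2m)$ by [17]. Nothing in this list depends on $k$, and the event in Lemma 8.1 covers all budgets. Take a union bound over the thresholds. Given $k$, the stored cell counts identify the threshold to use. $\square$

## 9. (k,m)-SEGMENT MEAN

**THEOREM 9.1.** *For every $k$, a $(k^+,m)$-segment of cost at most $(1+\varepsilon)\,\mathrm{opt}_k$ can be computed with probability at least $0.9$ in time*
$$n\cdot\mathrm{poly}+2^{(md/\varepsilon)^{O(1)}}.$$
*Its map is computed from the coreset alone.*

PROOF. Build the coreset for this $k$. Some optimal map consists of lines, each through the centroid of its samples. So we may minimize $E$ over the compact set where every road has $\|a\|^2\le d\Delta^2$ and $\|e\|=1$.

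Let $k\ge J/\gamma$. Consider all differences between two plan costs of a sampled block. Add all differences between the squared distances from a point of $C$ to two roads. This gives $T\le sU^2+m^2|C|$ polynomials in $2md$ variables.

For $T$ polynomials of constant degree in $v$ variables, the realizable sign conditions can be listed in $T^{O(v)}$ operations. The same bound holds for minimizing such a polynomial over a compact set that they define [2, Chapters 13–14].

Fix a sign condition, with its inequalities made weak, and fix a feasible choice of $j_1,\dots,j_s$. The corresponding expression in (7) is then a single polynomial. Trying all sign conditions and all choices gives a minimizer $\hat M$ of $E$ in time
$$J^sT^{O(md)}=2^{(md/\varepsilon)^{O(1)}}(\log n)^{O(md)}.$$
This is within the stated bound, since $xy\le x^2+y^2$ and $(\log n)^r\le n+r^{O(r)}$.

To recover the trips, scan the signal again and compute every $c_B(j)$ for $\hat M$. Solve the fractional knapsack problem $H^*(k+4N)$ by sorting the slopes of the lower convex hulls of the functions $h_B$. Round as in (5). By (6), the resulting $f$ has at most $k^+$ trips, and
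$$\mathrm{cost}(g,f)\le Z+H^*(k+4N)\le Z+\hat H(k+3N).$$
Lemma 7.1 and (8) give $\mathrm{cost}(P,f)\le E(\hat M)\le(1+\varepsilon)\,\mathrm{opt}_k$.

If $k<J/\gamma$, the whole signal has $(m/\varepsilon)^{O(1)}$ atoms. We then minimize the cost of each plan with at most $k$ intervals directly. $\square$

## 10. OTHER RECURRING PATTERNS

Now let the samples be vectors $a_1,\dots,a_n\in\mathbb Z^r$ with entries bounded by $\Delta$. A *model* is a vector $x$ whose losses $\langle a_t,x\rangle$ are all nonnegative. A map is a set $M=\{x_1,\dots,x_m\}$ of models, and a trip is an interval together with one of them. Put
$$a_I=\sum_{t\in I}a_t,\qquad c(a,M)=\min_i|\langle a,x_i\rangle|.$$
Then $\mathrm{cost}_k(P,M)$ is the least value of $\sum_Ic(a_I,M)$ over partitions into at most $k$ intervals.

Switching regression and autoregression are special cases. Indeed, the loss $(y_t-\langle z_t,w\rangle)^2$ is linear in the matrix $(z_t,y_t)(z_t,y_t)^{\mathsf T}$.

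**THEOREM 10.1.** *Fix $m$ and $r$. For every given $k$, a $(k,m,\varepsilon)$-coreset can be built in one pass, with probability at least $0.9$, using $\varepsilon^{-O(1)}\log^{O(1)}(n\Delta)$ words. The exponent of the logarithm depends on $m$ and $r$ but not on $k$.*

Lemma 7.2(a) has no analogue here. An interval that one model fits perfectly may need many switches under another map. We therefore define the cells by testing each interval against a sample of earlier ones. The test is an online form of the recursion of Edwards and Varadarajan [11].

**LEMMA 10.2.** *There is a deterministic* filter *that is offered integer vectors of norm at most $\Lambda$ and accepts at most $G=\log^{O(1)}\Lambda$ of them. Its state changes only when it accepts. If $y\ge0$ and $c(q,M)\le y$ for all accepted $q$, then $c(a,M)\le3^ry$ for every $a$ that it would reject.*

PROOF. We use induction on $m$. The filter $F_0$ accepts only its first vector.

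The filter $F_m$ keeps a tree whose nodes are linearly independent sequences $(q_1,\dots,q_j)$, with the empty sequence at the root. Each node has one copy of $F_{m-1}$ for each integer $i$. An offered vector $a$ starts at the root. At a node with span $V$, it stops if $a\in V$. Otherwise it is offered to copy $i=\lfloor\log_2\mathrm{dist}(a,V)\rfloor$.

- If that copy accepts, the child $(q_1,\dots,q_j,a)$ is created, and $F_m$ accepts $a$.
- If it rejects, $a$ is passed to all children created by that copy.

The squared distance is a ratio of integer Gram determinants, so the distance lies in $[\Lambda^{-r},\Lambda]$. Each node therefore uses $O(r\log\Lambda)$ copies and has polylogarithmically many children. The depth is at most $r$, and every acceptance creates a node. This bounds $G$.

Suppose that $a$ would be rejected. Follow it down from the root, always choosing a child whose new vector $q$ has $|\langle q,x_m\rangle|\le y$. If the relevant copy has no such child, then $x_1,\dots,x_{m-1}$ serve all vectors that it accepted, and induction finishes the proof. This case cannot occur for $m=1$.

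Otherwise we reach a node at which $a=\sum_j\alpha_jq_j$. Let $V_j=\mathrm{span}(q_1,\dots,q_j)$. The vector $a$ and all $q_l$ with $l>j$ passed through the copy that accepted $q_j$. Hence their distances from $V_{j-1}$ are at most $2\,\mathrm{dist}(q_j,V_{j-1})$. Taking components along the direction of $V_j$ orthogonal to $V_{j-1}$ gives
$$|\alpha_j|\le2\Big(1+\sum_{l>j}|\alpha_l|\Big).$$
Thus $\sum_j|\alpha_j|\le3^r$, and $|\langle a,x_m\rangle|\le3^ry$. $\square$

PROOF OF THEOREM 10.1. *Cells.* Put $W=\lceil k+3^rk/\gamma\rceil$ and $\Lambda=n\Delta\sqrt r$. Keep $\rho=O(mr\log n)$ filters and an open interval $I$, initially empty.

At time $t$, add $t$ to $I$ if every filter would reject $a_{I\cup\{t\}}$. Otherwise perform a *closing*: make $I$ (if nonempty) and $\{t\}$ cells, offer $a_{I\cup\{t\}}$ to each filter independently with probability $1/(2W)$, and empty $I$. The final open interval is also a cell.

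Each closing causes an acceptance with probability at least $1/(2W)$, and there are at most $\rho G$ acceptances. So the expected number of closings is at most $2W\rho G$. With probability $0.98$ there are at most $100W\rho G$.

Fix $M$ and let $F=\mathrm{cost}_k(P,M)$. Call an interval $I$ *heavy* if $c(a_I,M)>\gamma F/(3^rk)$. Among disjoint heavy intervals, fewer than $k$ contain a breakpoint of an optimal fit, and at most $3^rk/\gamma$ lie within its trips.

The intervals $I\cup\{t\}$ of different closings are disjoint, so at most $W$ of them are heavy. Whether a closing is heavy is determined before its coins are tossed. Hence all $\rho$ filters are offered a heavy interval with probability at most $2^{-\rho}$.

The heavy intervals are cut out of the at most $n^2$ vectors $a_I$ by $m$ halfspaces. So only $n^{O(mr)}$ heavy families occur as $M$ varies. With probability $0.98$, for every $M$ some filter is never offered a heavy interval. Lemma 10.2 then gives
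$$c(a_I,M)\le\gamma F/k\quad\text{for every cell }I\text{ with }|I|>1.\tag{9}$$

*Atoms.* We use a determinant argument as in [8]. Let $A_t$ be the prefix sums of a cell, let $t_0$ be its first time, and put $z_0=A_{t_0}$. Given $\Gamma_i=\sum_{j\le i}z_jz_j^{\mathsf T}$, let $t_{i+1}$ be the first $t>t_i$ for which $z=A_t-A_{t_i}$ violates $zz^{\mathsf T}\preceq\gamma^2\Gamma_i$. Set $z_{i+1}=z$. The atoms start at the times $t_i$.

For $t$ in atom $i$ and every model $x$, nonnegativity gives
$$\langle A_t-A_{t_i},x\rangle\le\gamma\Big(\sum_{j\le i}\langle z_j,x\rangle^2\Big)^{1/2}\le\gamma\langle A_{t_i},x\rangle.\tag{10}$$
The product of the nonzero eigenvalues of $\Gamma_i$ is a positive integer, at most $(n\Lambda^2)^r$. Each new atom raises the rank or multiplies this product by more than $1+\gamma^2$. So a cell has $O(r^2\gamma^{-2}\log\Lambda)$ atoms. The total number of atoms is at most a known bound $A=k\gamma^{-3}\log^{O(1)}\Lambda$.

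*Alignment.* Take an optimal fit. If a cell has one interior breakpoint, extend the earlier trip to the end of its last atom. By (10), the cost of the cell grows by a factor of at most $1+\gamma$. If a cell has two or more, make it a single trip with its best model. By (9), this adds at most $\gamma F/k$. Neither step increases the number of trips, so at most $k$ aligned trips achieve cost $(1+2\gamma)F$.

*Sampling.* Let $J=\lceil A/(\gamma k)\rceil$. If $k<J/\gamma$, then $A\le J^2$ and we store all atoms. Otherwise group them into $N\le\gamma k+1$ blocks of at most $J$ atoms, so that (6) holds. Apply Lemma 8.1 with $v=mr$, $U=(m+1)^J$ and reservoir sampling.

Here $Z=\sum_Bc_B(J)$ is the sum of $c(a_I,M)$ over all atoms. To bound sensitivities in a multiset of nonzero vectors, repeatedly run a fresh filter and remove the vectors that it accepts. A vector removed in round $i$ has sensitivity at most $3^r/i$, so the total is $O(G\log n)$. Lemma 8.3 therefore maintains an estimate $\hat Z\in(1\pm\gamma)Z$.

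Return $E(M)=(\hat Z+\hat H(k+3N))/(1-\gamma)$. Cutting the aligned fit at block boundaries gives $Z+H(k+N)\le(1+2\gamma)F$. As in Theorem 8.2, Lemma 8.1 now yields
$$\mathrm{cost}_{k^+}(P,M)\le E(M)\le\kappa(1+2\gamma)F\le(1+\varepsilon)F.$$
Allowing failure probability $0.02$ for each of the two samples completes the proof. $\square$

## 11. LOWER BOUNDS

We return to roads in the plane. The space bounds count bits and apply to arbitrary data structures. They also cover randomized constructions, since the coins can be fixed so that a constant fraction of the hard inputs succeed.

### 11.1 The Extra Trips

Let $z=(0,0)$, $o=(0,1)$, and $x_i=(i,0)$ for $i\ge1$. Let $\ell_0$ be the horizontal axis and $\ell_i$ the line through $o$ and $x_i$. We build signals from two kinds of gadgets:

- a *vertex gadget* $(z,z,z,o,x_i)$;
- an *edge gadget* $(z,z,z,x_i,o,x_j)$, with $i\ne j$.

A map *hits* a gadget if it contains $\ell_i$ for some $x_i$ in the gadget.

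**LEMMA 11.1.** *Let $P$ be a concatenation of $n_1$ vertex gadgets and $n_2$ edge gadgets. Let $M$ contain $\ell_0$ and a road through $o$. The fewest trips on $M$ that fit $P$ exactly is $3n_1+4n_2$ minus the number of gadgets hit.*

PROOF. An affine function that repeats a value is constant. So the trip containing the middle $z$ of a triple stays inside that triple, and we may enlarge it to the whole triple.

The remaining parts of the gadgets are then independent. The points $o$ and $x_i$ can share a trip exactly when $\ell_i\in M$. The points $x_i,o,x_j$ are not collinear. Hence a hit gadget saves exactly one trip. $\square$

**THEOREM 11.2.** *The following hold for every finite approximation factor.*

*(a) If $k^+$ is replaced by $k+w-1$, a coreset for $m=2$ needs $\Omega(k/w)$ bits. In particular, an exact budget needs $\Omega(k)$ bits.*

*(b) Finding an approximately optimal map of two roads for exactly $k$ trips in one pass needs $\Omega(k)$ bits.*

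*(c) Approximating $\mathrm{opt}_k$ is W[1]-hard with respect to $m$. Under the Exponential Time Hypothesis, it cannot be done in time $f(m)\,n^{o(m)}$ for any computable $f$.*

PROOF. (a) Let $S$ contain one index from each of the pairs $\{1,2\},\dots,\{2T-1,2T\}$. Take $w$ vertex gadgets for each $i\in S$, and let $k=(3T-1)w$. An exact fit on $\{\ell_0,\ell_i\}$ takes $k$ trips if $i\in S$, and $k+w$ otherwise. So the estimate is zero exactly when $i\in S$, and the coreset determines $T$ bits.

(b) Take the same signal with $w=1$. Append one gadget for each index of a chosen pair, and let $k=3(T+2)-2$. A map of cost zero must contain $\ell_0$, because the signal has at least three distinct points on it. Its other road must hit two gadgets, so it reveals which index of the pair lies in $S$. This solves the one-way index problem, which needs $\Omega(T)$ bits [23].

(c) Take a graph on $T\ge m$ vertices. Use one edge gadget for each edge. Add vertex gadgets until every $x_i$ occurs in exactly $T$ gadgets. Let $k=3n_1+4n_2-(m-1)T$.

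A map of cost zero contains $\ell_0$, since more than $m$ distinct points lie on it. Its other $m-1$ roads must then hit $(m-1)T$ gadgets. This is possible exactly when the graph has an independent set of size $m-1$. Finding such a set is W[1]-hard and obeys the stated time bound [7]. Since $n=O(T^2)$, the claim follows. $\square$

### 11.2 The Dependence on m

The next construction follows Har-Peled's exponential lower bound for weighted centers on a line [19].

**THEOREM 11.3.** *A $(k,m,1)$-coreset needs $\Omega(2^m)$ bits, even for $k=n<2^m$ and coordinates of $O(m^2)$ bits.*

PROOF. Let $\beta=2^{m+4}$. For $\omega\in\{0,1\}^m$, place a point at $x_\omega=\sum_{i=1}^m\omega_i\beta^i$ on the horizontal axis. The signal is any half of these points. Since $k=n$, the cost is static.

Fix $\omega$. For each $i$, let $c_i$ be the number that agrees with $x_\omega$ above digit $i$, differs in digit $i$, and has zeros below. Take the line through $(c_i,0)$ whose angle with the axis has sine $\beta^{-i}$.

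Since $|x_\omega-c_i|\ge\beta^i/2$, the point $x_\omega$ is at distance at least $1/2$ from all $m$ lines. Any other point is within $2\beta^{i-1}$ of $c_i$, where $i$ is its highest digit that differs from $\omega$. It is therefore within $2/\beta$ of the map.

So the cost is at least $1/4$ if $x_\omega$ occurs in the signal, and less than $1/8$ otherwise. The coreset thus determines which half was chosen. $\square$

## 12. CONCLUSION

Once $\varepsilon k$ extra trips are allowed, the temporal order of a signal adds only $(md/\varepsilon)^{O(1)}$ words to a static coreset. Without extra trips, no summary of size $o(k)$ exists. This settles the dependence on $k$ in the problem posed in [15].

We have not optimized the polynomial factors or implemented the algorithms. Two variants remain open. The first asks for an exact budget when all roads are points, where our lower bounds do not apply. The second requires every trip to traverse a bounded segment from end to end, so that a trip cannot be cut in two for free.

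## 13. REFERENCES

[1] P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan. Approximation algorithms for a k-line center. *Algorithmica*, 42, 2005.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[3] R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 4(6), 1961.

[4] A. Bemporad, V. Breschi, D. Piga, and S. Boyd. Fitting jump models. *Automatica*, 96, 2018.

[5] A. Blum and L. Hu. Active tolerant testing. In *COLT*, 2018.

[6] S. Cabello and P. Giannopoulos. On k-means for segments and polylines. arXiv:2305.10922, 2023.

[7] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72(8), 2006.

[8] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

[9] N. R. Devanur and T. P. Hayes. The AdWords problem: online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

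[10] H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In *SODA*, 2015.

[11] M. Edwards and K. Varadarajan. No coreset, no cry: II. In *FSTTCS*, 2005.

[12] D. Feldman, A. Fiat, D. Segev, and M. Sharir. Bi-criteria linear-time approximations for generalized k-mean/median/center. In *SoCG*, 2007.

[13] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

[14] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: constant-size coresets for k-means, PCA, and projective clustering. *SIAM J. Comput.*, 49(3), 2020.

[15] D. Feldman, C. Sung, and D. Rus. The single pixel GPS: learning big data signals from tiny coresets. In *ACM SIGSPATIAL GIS*, 2012.

[16] A. Gionis and H. Mannila. Finding recurrent sources in sequences. In *RECOMB*, 2003.

[17] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

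[18] S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.*, 31(1), 2006.

[19] S. Har-Peled. Coresets for discrete integration and clustering. In *FSTTCS*, 2006.

[20] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *STOC*, 2004.

[21] L. Huang, K. Sudhir, and N. K. Vishnoi. Coresets for time series clustering. In *NeurIPS*, 2021.

[22] I. Jubran, E. E. Sanches Shayda, I. Newman, and D. Feldman. Coresets for decision trees of signals. In *NeurIPS*, 2021.

[23] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[24] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62(3), 2001.

[25] A. Munteanu, M. Russo, D. Saulpic, and C. Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

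[26] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, and D. Rus. Coresets for k-segmentation of streaming data. In *NIPS*, 2014.

[27] N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. arXiv:1805.11170, 2018.

[28] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *SODA*, 2012.

[29] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012. arXiv:1209.4893.
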